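\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\title{\bf A Short Proof of Asymptotic Normality in the Cumulative Marginal Mean Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatments in mobile health studies can affect outcomes long after they are delivered. Guo, Cai, Wang and Zeng proposed a sequential double machine learning estimator for this setting, and their main theorem asserts its joint asymptotic normality. We give a short proof based on two exact identities. One writes the whole recursion as a single linear system, and the other writes its bias as a product of nuisance errors. The proof needs no induction over time, no functional derivatives and no boundedness of covariates or outcomes. One hypothesis of the theorem needs correction. The Donsker property is assumed for the nuisance classes, but the original proof uses it for the scores, and so does ours. We show by a counterexample that the theorem is false with the literal hypothesis. Under that hypothesis we obtain a necessary and sufficient condition for the stated limit.
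\end{abstract}

\section{Introduction}

Mobile health studies record treatments and outcomes many times for each participant, so a single outcome may reflect both the current treatment and earlier ones. \citet{guo2025} separated these contributions through the cumulative marginal mean (CUMM) model. They estimate the instantaneous effects in time order, each time subtracting the estimated carryover from the past. Their Theorem~1 states that the resulting estimators are jointly asymptotically normal when the nuisance functions are fitted by machine learning.

The original proof places the earlier effect estimates inside a history-dependent nuisance function. Rate and complexity assumptions must then be transferred to that function. This transfer, which is asserted without proof, requires control of the very estimators under study. The argument also uses a separate Donsker claim for the Jacobian.

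Several general approaches to such estimators are available. \citet{newey1984} treated sequential estimators by stacking their moment equations. The residual-product score goes back to \citet{robins1992}, and the separation of a plug-in score into an empirical process and a bias is standard \citep{vaart1998,kennedy2016,chernozhukov2018}. The closest earlier work is that of \citet{lewis2021}, who analyzed recursive g-estimation as a block triangular linear system. Their Theorem~4 concerns a different, cross-fitted estimator with bounded variables. \citet{chen2022} treated linear moment equations without sample splitting. Their Theorem~1 assumes an $o_p(n^{-1/4})$ rate for every nuisance function, a bound on second functional derivatives, and root-$n$ equicontinuity of the Jacobian. Neither result applies under the conditions considered here.

In this paper, we borrow the stacking idea and show that in the CUMM model it leaves very little to prove. The earlier estimates become unknowns of a linear system, and no history-dependent nuisance function appears. One Cauchy--Schwarz bound handles every block of the coefficient matrix. One conditional covariance calculation gives identification, orthogonality and the exact bias. We also show that the theorem cannot be proved exactly as printed, because the passage from Donsker nuisance classes to Donsker scores can fail. Our theorem has the original estimator, rates and limit, and covers every case in which that passage is valid.

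Section~\ref{sec:model} recalls the model, and Section~\ref{sec:est} gives the estimator and the two identities. Section~\ref{sec:theory} states the theorem and the counterexample, and Section~\ref{sec:disc} discusses their scope. The proof of the theorem is in Appendix~A. The counterexample, which that proof does not use, is in Appendix~B.

\section{Model}\label{sec:model}

We observe $n$ independent and identically distributed subjects at times $t=1,\dots,T$, with $T$ fixed, and omit the subject index. A subject has baseline covariates $Z$. At time $t$, we record pretreatment variables $U_t$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t$. The vector $U_t$ contains $Z$ and the effect modifiers $X_t$. Put $\wt X_t=(1,Z^\top,X_t^\top)^\top\in\mathbb{R}^d$. A bar denotes a history, and $H_t$ is the information available before $A_t$, which includes $\bar U_t$ and $\bar A_{t-1}$.

For a known discount factor $\gamma\in(0,1]$, the CUMM model for the potential outcomes is
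\[
E\{Y_t(\bar a_t)\mid Z,\bar X_t,\bar A_{t-1}=\bar a_{t-1}\}
=g_0(Z)+\sum_{k=1}^t\gamma^{t-k}a_k\beta_{0k}^\top\wt X_k+\delta_{0t}(\wt X_t),
\]
where $g_0(Z)=E\{Y_1(0)\mid Z\}$ and $\delta_{0t}$ is unspecified. The potential outcomes and $\wt X_t$ are integrable. Write $Y_t^j=Y_t(\bar A_{t-1},j)$ for $j=0,1$. We use the model only through the contrast
\begin{equation}\label{eq:contrast}
E(Y_t^1-Y_t^0\mid Z,\bar X_t,\bar A_{t-1})=\beta_{0t}^\top\wt X_t,\qquad t=1,\dots,T.
\end{equation}
The identifying assumptions are those of \citet{guo2025}.

\medskip
\noindent\textsc{Condition 1}. For every $t$:
\begin{enumerate}
\item[(a)] $Y_t=A_tY_t^1+(1-A_t)Y_t^0$;
\item[(b)] $A_t$ is independent of $(Y_t^0,Y_t^1)$ given $H_t$;
\item[(c)] $E(Y_t^1-Y_t^0\mid U_t,\bar X_{t-1},\bar A_{t-1})=E(Y_t^1-Y_t^0\mid Z,\bar X_t,\bar A_{t-1})$;
\item[(d)] $P(A_t=1\mid H_t)=\pi_{0t}(U_t)$ for some function $\pi_{0t}$.
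\end{enumerate}

\section{Estimation and Inference}\label{sec:est}

Let $\bbP_n$ denote the sample average and $\bbP$ the expectation over a new subject, with fitted functions held fixed. Put $\bbG_n=n^{1/2}(\bbP_n-\bbP)$. Define
\[
R_t=Y_t-g_0(Z)-\sum_{k=1}^t\gamma^{t-k}A_k\beta_{0k}^\top\wt X_k,
\qquad \mu_{0t}(U_t)=E(R_t\mid U_t),
\]
and the two residuals $V_t=A_t-\pi_{0t}(U_t)$ and $W_t=R_t-\mu_{0t}(U_t)$.

Let $\wh g$, $\wh\mu_t$ and $\wh\pi_t$ estimate $g_0$, $\mu_{0t}$ and $\pi_{0t}$, where $\wh\pi_t$ takes values in $[0,1]$. For $t=1,\dots,T$ in turn, $\wh\beta_t$ solves
\begin{equation}\label{eq:est}
\bbP_n\Big[(A_t-\wh\pi_t)\Big(Y_t-\wh g-\wh\mu_t-\sum_{k=1}^t\gamma^{t-k}A_k\wh\beta_k^\top\wt X_k\Big)\wt X_t\Big]=0 .
\end{equation}
\citet{guo2025} fit $\wh\mu_t$ by least squares among the subjects with $A_t=0$, after subtracting $\wh g$ and the estimated carryover. How $\wh\mu_t$ depends on the earlier estimates plays no role below.

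Denote the nuisance errors, both functions of $U_t$, by
\[
e_t=\wh\pi_t-\pi_{0t},\qquad r_t=(\wh g-g_0)+(\wh\mu_t-\mu_{0t}).
\]
With \emph{all} effect coefficients at their true values, the true and plug-in scores are
\[
S_{0t}=V_tW_t\wt X_t,\qquad \wh S_t=(V_t-e_t)(W_t-r_t)\wt X_t .
\]
Let $\beta_0$, $\wh\beta$, $S_0$ and $\wh S$ be the vectors stacked over $t$. The middle factor in \eqref{eq:est} equals $W_t-r_t-\sum_{k\le t}\gamma^{t-k}A_k\wt X_k^\top(\wh\beta_k-\beta_{0k})$. The $T$ equations therefore read
\begin{equation}\label{eq:system}
\wh M(\wh\beta-\beta_0)=\bbP_n\wh S,
\end{equation}
where $\wh M$ has blocks $\wh M_{tk}=0$ for $k>t$ and
\[
\wh M_{tk}=\bbP_n\{(V_t-e_t)B_{tk}\},\qquad B_{tk}=\gamma^{t-k}A_k\wt X_t\wt X_k^\top,\qquad k\le t.
\]
This is the first identity. The second determines the bias of its right-hand side.

\begin{Proposition}\label{prop:product}
Under Condition~1, for any bounded function $e$ and integrable function $r$ of $U_t$,
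\[
E\{(V_t-e)(W_t-r)\mid U_t\}=e\,r .
\]
\end{Proposition}

\section{Asymptotic Theory}\label{sec:theory}

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|f\|_q=(\bbP|f|^q)^{1/q}$. Probabilities are outer probabilities where necessary. The following conditions are imposed for every $t$.

\medskip
\noindent\textsc{Condition 2}. For some $p_a>0$, $p_a<\pi_{0t}(U_t)<1-p_a$. Also, $\|W_t\wt X_t\|_2<\infty$.

\medskip
\noindent\textsc{Condition 3}. The matrix $\Gamma_t=E(\wt X_t\wt X_t^\top)$ is positive definite, and $\|\wt X_t\|_4<\infty$.

\medskip
\noindent\textsc{Condition 4}. The estimators $\wh\pi_t$, $\wh g$, $\wh\mu_t$ belong to $P$-Donsker classes $\cF_\pi$, $\cF_g$, $\cF_\mu$, and
\begin{gather*}
\|e_t\|_4+\|\wh g-g_0\|_4+\|\wh\mu_t-\mu_{0t}\|_4=o_p(1),\\
\|e_t(\wh g-g_0)\|_2+\|e_t(\wh\mu_t-\mu_{0t})\|_2=o_p(n^{-1/2}).
\end{gather*}

Since $T$ and $d$ are finite, Conditions~3 and~4 are equivalent to the original ones. We may take the members of $\cF_\pi$ to be $[0,1]$-valued. The original Condition~2 asks that $E(R_t^2\mid U_t)<\infty$, which its proof uses as a uniform bound. Our moment condition is weaker than such a bound. Because $p_a\le|V_t|\le1$, it says exactly that the covariance matrix in the theorem exists.

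Define
\[
J_{0t}=E(A_tV_t\wt X_t\wt X_t^\top),\qquad J_0=\mathrm{diag}(J_{01},\dots,J_{0T}),\qquad \Psi_0=E(S_0S_0^\top).
\]
The function $\wh S_t$ belongs to the score class
\[
\cS_t=\big\{(A_t-\pi)(R_t+g_0-g-\mu)\wt X_t:\ \pi\in\cF_\pi,\ g\in\cF_g,\ \mu\in\cF_\mu\big\},
\]
which we call $P$-Donsker if each of its coordinates is.

\begin{theorem}\label{thm:main}
Under Conditions~1--4, $\wh M=J_0+o_p(1)$, the matrix $J_0$ is invertible, and
\begin{equation}\label{eq:clt}
n^{1/2}(\wh\beta-\beta_0)\overset{d}{\to}N\big(0,\,J_0^{-1}\Psi_0J_0^{-1}\big)
\end{equation}
holds if and only if $\bbG_n\wh S\overset{d}{\to}N(0,\Psi_0)$. In particular, \eqref{eq:clt} holds whenever the score classes $\cS_t$ are $P$-Donsker.
\end{theorem}

The last sentence is Theorem~1 of \citet{guo2025}, with the Donsker property placed where it is used. Step~3 of their proof treats this property of the scores as a consequence of Condition~4, and the proof of their Theorem~2 invokes it by name. The next result shows that it is not a consequence, and that no other proof can avoid the difficulty.

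\begin{Proposition}\label{prop:counter}
There is a CUMM model with $T=1$, a bounded outcome, a known propensity score and a bounded least squares estimator $\wh\mu_1$, for which Conditions~1--4 hold but $n^{1/2}|\wh\beta-\beta_0|\to\infty$ in probability.
\end{Proposition}

\noindent\textbf{Remark 1}. The score classes are Donsker in both of the usual settings. If $\wt X_t$, $R_t+g_0$ and the nuisance classes are uniformly bounded, this follows from Condition~4 and fact (D2) in Appendix~A. For unbounded data, suppose that the nuisance classes are pointwise measurable and have bounded uniform entropy integrals, relative to envelopes $1$, $F_g$ and $F_\mu$ in $L_4(P)$. Sums and products inherit the measurability and entropy properties, with the sum and product envelopes. A class with these properties and a square-integrable envelope is Donsker \citep[Lemma~9.17 and Theorem~8.19]{kosorok2008}. Here the envelope is $2(|W_t+g_0+\mu_{0t}|+F_g+F_\mu)|\wt X_t|$. It is square integrable by Conditions~2 and~3, since Condition~4 then forces $g_0,\mu_{0t}\in L_4(P)$.

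\section{Discussion}\label{sec:disc}

The proof explains why errors made at earlier times do not enter the limiting variance. Apart from their effect on $\wh\mu_t$, which Condition~4 controls, they act only through the off-diagonal blocks of $\wh M$. These blocks vanish in the limit because the current treatment residual is uncorrelated with the past. Consistency of $\wh\beta$ is thus a conclusion of the argument and is never an input.

The same argument covers data splitting, which \citet{guo2025} left open. Following \citet{chernozhukov2018}, divide the subjects into a fixed number of folds of comparable size. For each fold, fit the nuisance functions by running the whole sequential procedure on the other folds. Then solve \eqref{eq:est} on the full sample with these out-of-fold fits. Given the other folds, the fold average of $e_t^2$ has mean $\bbP e_t^2$, and the fold empirical process at $\wh S_t-S_{0t}$ has second moment at most $\|\wh S_t-S_{0t}\|_2^2$. The conditional Markov inequality therefore replaces the only two uses of a Donsker property, in Steps~1 and~3 below. Summing over folds gives \eqref{eq:clt} under Conditions~1--3 and the rates of Condition~4 for each fold.

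We have kept $T$ fixed and $\gamma$ known, as in the original theorem. We make no claim about the separate large-$T$ result, Theorem~2 of \citet{guo2025}.

\clearpage
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section*{Appendix A}

This appendix proves Proposition~\ref{prop:product} and Theorem~\ref{thm:main}. We use two textbook facts \citep[Lemma~19.24 and Example~19.20]{vaart1998}. The first is the asymptotic equicontinuity of a Donsker class.
\begin{enumerate}
\item[(D1)] If $\wh f$ takes values in a $P$-Donsker class and $\|\wh f-f_0\|_2=o_p(1)$ for some $f_0\in L_2(P)$, then $\bbG_n(\wh f-f_0)=o_p(1)$.
\item[(D2)] The pairwise sums, and the pairwise products, of two uniformly bounded $P$-Donsker classes form $P$-Donsker classes.
\end{enumerate}

\noindent\textbf{Proof of Proposition~\ref{prop:product}.}
Put $D_t=Y_t^1-Y_t^0-\beta_{0t}^\top\wt X_t$. Condition~1(c) and \eqref{eq:contrast} give $E(D_t\mid U_t)=0$. By Condition~1(a), $W_t-A_tD_t$ is a function of $(H_t,Y_t^0,Y_t^1)$. Given these variables, $A_t$ is Bernoulli$(\pi_{0t})$ by Conditions~1(b) and~1(d). Hence
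\[
E(V_tW_t\mid H_t,Y_t^0,Y_t^1)=\pi_{0t}(1-\pi_{0t})D_t .
\]
So $V_tW_t$, like $V_t$ and $W_t$, has mean zero given $U_t$. Expanding $(V_t-e)(W_t-r)$ gives the result. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
By Condition~4, $\|e_t\|_4+\|r_t\|_4=o_p(1)$ and $\|e_tr_t\|_2=o_p(n^{-1/2})$.

\medskip
\noindent\textbf{Step 1:} The matrix.

By (D2), $e_t^2$ lies in a fixed Donsker class, so $\bbP_ne_t^2=\bbP e_t^2+O_p(n^{-1/2})=o_p(1)$. Condition~3 gives $\|B_{tk}\|_2<\infty$. Thus, for $k\le t$,
\[
|\wh M_{tk}-\bbP_n(V_tB_{tk})|\le(\bbP_ne_t^2)^{1/2}(\bbP_n|B_{tk}|^2)^{1/2}=o_p(1),
\]
and $\wh M_{tk}\to E(V_tB_{tk})$ in probability by the law of large numbers. For $k<t$ the limit is zero, since $B_{tk}$ is a function of $H_t$ and $E(V_t\mid H_t)=0$. For $k=t$ it is
\[
J_{0t}=E\{\pi_{0t}(1-\pi_{0t})\wt X_t\wt X_t^\top\}\succeq p_a^2\,\Gamma_t\succ0 .
\]
So $\wh M=J_0+o_p(1)$ with $J_0$ invertible. In particular, with probability tending to one, each equation \eqref{eq:est} has a unique solution.

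\medskip
\noindent\textbf{Step 2:} The bias.

By Proposition~\ref{prop:product}, $\bbP S_{0t}=0$ and
\[
|\bbP\wh S_t|=|\bbP(e_tr_t\wt X_t)|\le\|e_tr_t\|_2\,\|\wt X_t\|_2=o_p(n^{-1/2}).
\]
Identity \eqref{eq:system} now becomes
\[
\{J_0+o_p(1)\}\,n^{1/2}(\wh\beta-\beta_0)=\bbG_n\wh S+o_p(1),
\]
and Slutsky's lemma gives the asserted equivalence.

\medskip
\noindent\textbf{Step 3:} The limit.

We have $S_{0t}-\wh S_t=e_tW_t\wt X_t+(A_t-\wh\pi_t)r_t\wt X_t$, where $|e_t|\le1$ and $|A_t-\wh\pi_t|\le1$. For every $c>0$, therefore,
\[
\|\wh S_t-S_{0t}\|_2\le c\,\|e_t\|_2+\big\|W_t\wt X_t\,I(|W_t\wt X_t|>c)\big\|_2+\|r_t\|_4\,\|\wt X_t\|_4 .
\]
Letting $n\to\infty$ and then $c\to\infty$ shows that the left side is $o_p(1)$. If the score classes are Donsker, (D1) gives $\bbG_n\wh S=\bbG_nS_0+o_p(1)$. This converges in distribution to $N(0,\Psi_0)$ by the central limit theorem. \hfill$\square$

\section*{Appendix B}

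This appendix gives the counterexample. We use the Borisov--Durst theorem \citep[Section~7.3]{dudley1999}: for a distribution with masses $p_j$ on a countable set, the class of all indicator functions is Donsker if and only if $\sum_jp_j^{1/2}<\infty$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:counter}.}
Take $T=1$ and no baseline covariates, and drop the time index. Let $K$, $A$ and $\varepsilon$ be independent, where $P(K=j)=p_j\propto j^{-11/5}$ for $j\ge1$, $A$ is Bernoulli$(1/2)$, and $\varepsilon$ is uniform on $\{-1,1\}$. Set
\[
U=X=K^{1/4},\qquad Y(0)=0,\qquad Y(1)=\varepsilon .
\]
The model and Condition~1 hold with $\beta_0=0$, $g_0=\mu_0=0$ and $\pi_0=1/2$. Since $|R|\le1$, $X$ is nonconstant and $EX^4=EK<\infty$, Conditions~2 and~3 hold, also in their original form.

Take $\wh\pi=1/2$ and $\wh g=0$, with singleton classes. Let $\wh\mu(x)$ be the mean outcome of the untreated subjects with $X=x$, and set it to $1$ if there are none. This is an exact least squares fit to the untreated subjects. It is the indicator of the values not seen among them, and so lies in a Donsker class because $\sum_jj^{-11/10}<\infty$. By dominated convergence,
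\[
E\,\|\wh\mu-\mu_0\|_4^4=\sum_jp_j(1-p_j/2)^n\to0 .
\]
The product errors are zero because $\wh\pi=\pi_0$. Thus Condition~4 holds.

Since $\wh\mu$ vanishes at every untreated subject, the second coordinate of $n^{1/2}\bbP_n\wh S$ is
\begin{equation}\label{eq:bad}
\tfrac12\,n^{1/2}\bbP_n(A\varepsilon X)-\tfrac12\,n^{1/2}\bbP_n(A\wh\mu X).
\end{equation}
The first term is $O_p(1)$. Let $N$ count the treated subjects with $K_i>n^{1/2}$, and let $C$ count the ordered pairs $i\ne i'$ with $K_i=K_{i'}>n^{1/2}$. Then $N$ is binomial, and
\[
EN=\frac n2\sum_{j>n^{1/2}}p_j\asymp n^{2/5},\qquad
EC\le n^2\sum_{j>n^{1/2}}p_j^2=O(n^{3/10}).
\]
Hence $(N-C)/EN\to1$ in probability. At least $N-C$ of the subjects counted by $N$ share their value of $K$ with no other subject. Each of them has $\wh\mu(X_i)=1$ and $X_i>n^{1/8}$. Since $2/5>3/8$,
\[
n^{1/2}\bbP_n(A\wh\mu X)\ge n^{-3/8}(N-C)\to\infty
\]
in probability, so \eqref{eq:bad} diverges. Theorem~\ref{thm:main} gives $\wh M=O_p(1)$, and \eqref{eq:system} then forces $n^{1/2}|\wh\beta-\beta_0|\to\infty$ in probability. \hfill$\square$

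\end{document}
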